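# Sparse Graphs as Noisy Labels: Optimal Community Detection with General Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what accuracy can be reached by combining a network of bounded average degree with node covariates. Exact answers are known when each covariate is independent evidence about its own node. When the relation between covariates and communities must itself be learned, as in a high-dimensional Gaussian mixture, only the threshold for beating a random guess has been proved. We show that a sparse graph acts as a supply of independent noisy labels. First, any stable method for learning from noisy labels can be run on the graph as a black box, with exactly predictable accuracy. This holds for every block model and every covariate distribution. Second, for two symmetric communities and any covariates satisfying a self-averaging condition, the mutual information and the optimal accuracy are determined by the noisy-label problem alone. Third, for Gaussian mixture covariates whose dimension is proportional to the number of nodes, we compute the optimal accuracy and attain it in polynomial time, at every average degree and covariate strength.

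## 1 Introduction

Networks usually come with measurements on their nodes, and the edges and the measurements each reveal part of the community structure. Yan and Sarkar (2016) studied the regime in which the average degree is bounded and the covariates are moderately separated, so that neither source can classify all nodes. They added a kernel matrix to the adjacency matrix in a semidefinite program and proved an upper bound on its error. The underlying question remained open: what is the best accuracy that the two sources allow together, and how can it be attained? They also named nonlinear cluster boundaries and non-isotropic covariates as cases outside their theory.

One case is now well understood. If the covariates are independent given the labels and have known distributions, the problem reduces to one on a tree. For two symmetric communities with symmetric side information, belief propagation is then optimal (Mossel, Neeman and Sly, 2016; Mossel and Xu, 2016; Abbe et al., 2021; Yu and Polyanskiy, 2022). Gu and Polyanskiy (2023) treat more communities.

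The tree reduction fails when the covariates couple all the nodes. The standard example is the contextual stochastic block model of Deshpande et al. (2018), a Gaussian mixture with unknown centers in dimension proportional to the number of nodes. Its weak recovery threshold at bounded degree was proved by Lu and Sen (2023) and extended to several networks by Gong, Huang and Li (2026). To our knowledge, its optimal accuracy has been determined only for diverging degrees (Abbe, Fan and Wang, 2022; Ma and Nandy, 2023). For bounded degree, Duranthon and Zdeborová (2023a,b) conjectured the answer, both in this model and in one where a perceptron generates the labels.

In this paper we avoid modelling the covariates. We compare community detection with a simpler task, in which there is no graph and each node receives a few independent noisy labels. We prove that algorithms for the simpler task transfer to the graph (Theorem 1), and that its information content determines the optimal accuracy on the graph (Theorem 2). We then use both results to solve the contextual block model at bounded degree (Theorem 3).

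Section 2 gives the model and the algorithm. Section 3 states the main results, and Section 4 gives examples. The proofs are in the appendix.

## 2 Problem Setup

Each of $n$ nodes has a label $z_i\in[r]$. The fraction of nodes with label $a$ converges in probability to $\pi_a>0$. The covariates $Y$ may be any random object, and the joint law of $(z,Y)$ is otherwise arbitrary. Given $(z,Y)$, edges are independent, with

$$\text{(Graph Model)}\qquad P(A_{uv}=1\mid z,Y)=B_{z_uz_v}/n\quad (u\ne v),\tag{1}$$

for a fixed symmetric nonnegative matrix $B$. We also use the *Poisson multigraph*, in which each ordered pair $(u,v)$ appears a Poisson number of times with mean $B_{z_uz_v}/(2n)$. Appendix A shows that it suffices to prove the theorems for this version. Model parameters are treated as known.

In the *symmetric model*, $z\in\{\pm1\}^n$, $\pi=(\frac12,\frac12)$, and $B_{a\ell}=c(1+\theta a\ell)$ with average degree $c>0$ and $0<|\theta|<1$. We also require that $(z,Y)$ and $(-z,Y)$ have the same law. The overlap of $\hat z\in\{\pm1\}^n$ is $\mathrm{ov}(\hat z)=|\hat z^Tz|/n$, and its misclassification rate is $(1-\mathrm{ov})/2$.

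The contextual block model is the symmetric model with independent uniform labels and

$$\text{(Gaussian Covariates)}\qquad Y_i=\sqrt b\,z_iw+W_i\in\mathbb R^p.\tag{2}$$

Here $b>0$, the vector $w\sim N(0,I_p/p)$ is unobserved, the $W_i$ are independent standard Gaussians, and $n/p\to\alpha\in(0,\infty)$.

We write $\xi\approx\xi'$ when two random arrays indexed by nodes differ at $o_P(n)$ nodes.

**Definition 1 (Hints).** Let $\mathcal X$ be a finite set and $\Lambda\in\mathbb R_+^{r\times\mathcal X}$. *Exact $\Lambda$-hints* are counts $\xi_i(x)$ that, given $(z,Y)$, are independent Poisson variables with means $\Lambda(z_i,x)$.

Thus each node receives a Poisson number of independent noisy labels.

**Definition 2 (Learners).** A *learner* $L$ maps $(Y,\xi)$ to one prediction per node, in a fixed finite set. It *converts* $\Lambda$ into the stochastic matrix $P$ if the following hold for exact $\Lambda$-hints $\xi$.

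1. (Accuracy) The fraction of nodes with label $a$ and prediction $x$ converges in probability to $\pi_aP(a,x)$.
2. (Stability) $L(Y,\xi')\approx L(Y,\xi)$ whenever $\xi'\approx\xi$, however $\xi'$ is chosen.

**Notation.** Let $\mathcal M$ be the set of symmetric probability measures on $[-1,1]$, with the weak topology. We view $\mu\in\mathcal M$ as the channel that, on input $a=\pm1$, outputs $x\sim(1+ax)\mu(dx)$. The output is then the posterior mean of a uniform input. We use the following notation.

| Notation | Meaning |
|---|---|
| $M_j(\mu)$, $q(\mu)$ | $\int x^j\mu(dx)$, and $M_2(\mu)$ |
| $\mu^\eta$ | law of $\eta x$ for $x\sim\mu$ |
| $\delta_0$, $\mathsf{Id}$ | the useless channel and the perfect channel |
| $\mu\star\nu$ | two conditionally independent observations of one label |
| $\mathsf N(\gamma)$ | the channel $a\mapsto\sqrt\gamma\,a+N(0,1)$ |
| $J$ | the interval $[-\lvert\theta\rvert,\lvert\theta\rvert]$ |
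| $\rho$-hints | independent Poisson processes $\xi_i$ of intensity $(1+z_ix)\rho(dx)$, for a finite measure $\rho$ on $J$ |
| $\mathsf H(\rho)$ | the channel $z_i\mapsto\xi_i$, for symmetric $\rho$ |

For finitely supported $\rho$, the $\rho$-hints are a case of Definition 1. For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms.

### 2.1 Algorithmic Framework

As in co-training (Blum and Mitchell, 1998), we use the prediction at a neighbor as a noisy label. Repeating this naively would return a node's own errors to it. Belief propagation prevents this by leaving out one edge at a time. We instead leave out a whole fold, as in cross-fitting (Chernozhukov et al., 2018).

Each edge consists of two half-edges $e$ and $\bar e$, one at each endpoint.

**Algorithm 1 (Cross-fitted propagation).** The inputs are learners $L_0,\dots,L_{T-1}$ and an integer $k\ge2$. Assign each half-edge to one of $k$ folds, independently and uniformly. Let $\mathrm{in}_0(e)$ be a blank symbol. For $t=0,\dots,T-1$:

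1. For each fold $j$, let $\xi^{t,j}_i(x)$ count the half-edges $e$ at node $i$ that lie outside fold $j$ and have $\mathrm{in}_t(e)=x$.
2. For each half-edge $e$ in fold $j$ at node $i$, set $\mathrm{out}_{t+1}(e)=L_t(Y,\xi^{t,j})_i$.
3. Set $\mathrm{in}_{t+1}(e)=\mathrm{out}_{t+1}(\bar e)$.

Return $L_{T-1}(Y,\xi^{T-1,1})$.

The algorithm makes $kT$ calls to the learners and otherwise runs in linear time.

## 3 Main Results

We first state the results informally.

*Main theorem (informal): If the neighbors of a node are classified with quality $\mu$, a sparse graph is worth exactly as much as independent $c\mu^\theta$-hints. This is true both for algorithms and for information.*

The algorithmic half rests on the following lemma. Let $P_0$ be the stochastic matrix with a single column, and put

$$\Lambda_t=(1-1/k)\,B\,\mathrm{diag}(\pi)\,P_t.\tag{3}$$

**Lemma 1.** *Suppose that $L_t$ converts $\Lambda_t$ into $P_{t+1}$ for each $t<T$, and run Algorithm 1 on the Poisson multigraph. For every $t<T$ and every fold $j$, one can construct exact $\Lambda_t$-hints $\xi$ with $\xi^{t,j}\approx\xi$.*

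**Remark 1.** Every message may depend on all the covariates and on the whole graph, and the same edges are reused in each round. The lemma holds because the learners never see which half-edges are paired. Given all the messages, the pairing is still uniform among those consistent with them. Bordenave and Caputo (2015) use a description of this kind for local neighborhoods.

Stability and accuracy of the last learner now give the first theorem.

**Theorem 1.** *Let $r$, $\pi$, $B$ and the law of $(z,Y)$ be arbitrary. Suppose that $L_t$ converts $\Lambda_t$ into $P_{t+1}$ for each $t<T$. Then the fraction of nodes that have label $a$ and receive output $x$ from Algorithm 1 converges in probability to $\pi_aP_T(a,x)$.*

In the symmetric model, if $P_t$ is a channel $\mu_t\in\mathcal M$, then

$$\Lambda_t(a,x)=(1-1/k)\,c\,(1+a\theta x)\,\mu_t(x).$$

After renaming $x$ as $\theta x$, these are $(1-1/k)c\mu_t^\theta$-hints.

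**Remark 2 (Comparison with prior work).** The closest result we know is state evolution for non-separable denoisers (Berthier, Montanari and Nguyen, 2020), which requires a dense Gaussian matrix and an Onsager correction. Classical density evolution allows sparse graphs but requires local updates. Theorem 1 allows a sparse graph together with global updates. It assumes neither assortativity nor any particular cluster shape.

### 3.1 Result on Optimal Accuracy

From now on we work in the symmetric model. For $s\ge0$ and a finite measure $\rho$ on $J$, the *experiment $(s,\rho)$* reveals $Y$, a Poisson multigraph of average degree $s$, and $\rho$-hints. Given $Y$, its likelihood ratio against pure noise is

$$Z=\mathbb E_{\sigma\sim P(z\in\cdot\mid Y)}\Big[e^{-\frac{s\theta n}{2}\bar\sigma^2-n\bar\sigma\int x\rho(dx)}\prod_{\text{edges }(u,v)}(1+\theta\sigma_u\sigma_v)\prod_{\text{hints }(u,x)}(1+x\sigma_u)\Big],$$

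where $\bar\sigma=\frac1n\sum_i\sigma_i$.

**Assumption 1.**

(a) $\mathrm{Var}(\log Z)=o(n^2)$ along every bounded sequence $(s_n,\rho_n)$.

(b) For every symmetric $\rho$, the limit $\mathcal I(\rho)=\lim\frac1nI(z;\xi\mid Y)$ exists, where $\xi$ are $\rho$-hints.

Part (a) excludes, for example, covariates that are informative or useless according to one coin flip. Part (b) always holds along a subsequence. For $\mu\in\mathcal M$ define

$$\mathcal P_c(\mu)=\mathcal I(c\mu^\theta)+\frac c2\sum_{j\ge1}\frac{\theta^{2j}}{2j(2j-1)}\big(1-M_{2j}(\mu)\big)^2.$$

No graph appears in this functional.

**Theorem 2.** *Under Assumption 1:*

*(i) $\frac1nI(z;A\mid Y)\to\min_{\mu\in\mathcal M}\mathcal P_c(\mu)$.*

*(ii) The minimizer is unique for all but countably many $c$.*

*(iii) If the minimizer $\mu_*$ is unique, then every estimator $\hat z(A,Y)$ satisfies*

$$\mathrm{ov}(\hat z)\le\int|x|\,\mu_*(dx)+o_P(1),$$

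*and some estimator attains equality.*

**Remark 3 (Comparison with prior work).** Earlier formulas for sparse block models use independent labels and, where there is side information, independent side information (Coja-Oghlan et al., 2018; Abbe et al., 2021; see also Dominguez and Mourrat, 2024). Here the labels may be strongly dependent given $Y$, and both signs of $\theta$ are covered. Aubin et al. (2019) proved an analogous formula for dense Gaussian observations.

### 3.2 Result on Gaussian Covariates

For model (2), define

$$g(q)=\frac{\alpha b^2q}{1+\alpha bq},\qquad \mathcal R_c(\mu)=\mathsf H(c\mu^\theta)\star\mathsf N\big(g(q(\mu))\big).$$

Let $\mu_c$ be the limit of the decreasing sequence $\mathcal R_c^t(\mathsf{Id})$.

Concretely, condition on the label $+1$ and write the channel output as $\tanh h$. Then $\mathcal R_c$ is the distributional recursion

$$h\ \leftarrow\ \gamma+\sqrt\gamma\,G+\sum_{j=1}^{\mathrm{Poi}(c)}\operatorname{artanh}(\theta\epsilon_j\tanh h_j),\qquad\gamma=g(\mathbb E\tanh h_1).$$

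Here $G$ is standard normal, the $\epsilon_j$ are signs with mean $\theta$, the $h_j$ are copies of $h$, and all are independent.

**Theorem 3.** *Consider the contextual block model with any $c,b,\alpha>0$ and $0<|\theta|<1$.*

*(i) Every estimator satisfies $\mathrm{ov}(\hat z)\le\int|x|\,\mu_c(dx)+o_P(1)$. Moreover, $\frac1nI(z;A\mid Y)\to\mathcal P_c(\mu_c)$.*

*(ii) For every $\varepsilon>0$, a polynomial-time algorithm achieves $\mathrm{ov}(\hat z)\ge\int|x|\,\mu_c(dx)-\varepsilon$ with probability at least $1-\varepsilon$ for all large $n$.*

*(iii) $\mu_c\ne\delta_0$ if and only if $c\theta^2+\alpha b^2>1$.*

Above the threshold, the optimal misclassification rate is therefore $P(h<0)$ at the fixed point, and there is no computational gap.

**Remark 4 (Comparison with prior work).** The threshold in (iii) was predicted by Deshpande et al. (2018) and proved by Lu and Sen (2023). Parts (i) and (ii) are new. They show that the cavity method used by Duranthon and Zdeborová (2023b) gives the correct optimal accuracy. Our algorithm is a cross-fitted relative of theirs, and we do not analyze their iteration itself.

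## 4 Examples

**Proposition 1.** *Assumption 1 holds in each of the following models, in the third case along a subsequence.*

1. *Gaussian covariates (2).*
2. *The neural-prior model: the $Y_i\sim N(0,I_p)$ are independent, $n/p\to\alpha$, and $z_i=\mathrm{sign}(Y_i^Tw)$, where the unobserved $w$ has independent Gaussian or Rademacher entries.*
3. *Kernel priors: $Y$ is deterministic and $P(z)\propto\exp(z^TKz)$, for any entrywise nonnegative $K=K(Y)$ under which $\frac1n\sum_iz_i\to0$ in probability.*

For the second model, Duranthon and Zdeborová (2023a, Section 4.2) conjectured that optimal performance is given by the fixed point of largest free entropy. Theorem 2 proves the version of this statement for distributional fixed points.

In the third model with $\theta>0$, the objective $\langle A+\lambda K,zz^T\rangle$ of Yan and Sarkar is, for suitable $\lambda$, the log-posterior up to scaling and a balance term. Their Gaussian kernel is allowed, with covariates of any geometry.

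## 5 Discussion

We have shown that combining a sparse graph with covariates reduces to learning from independent noisy labels. A new covariate model can be handled by studying that simpler problem, without a new analysis of the graph.

Theorem 1 covers all block models, but Theorems 2 and 3 are restricted to two symmetric communities. When there are several informative fixed points, propagation may stop short of the optimum. In particular, we do not claim an efficient optimal algorithm for the second and third examples. Algorithm 1 also needs an informative start when the model has a global sign symmetry. Appendix F constructs one from a kernel matrix.

## Appendix A. Background materials

**Poisson multigraphs.** Write $p_{uv}=B_{z_uz_v}/n$. Forgetting orientations, loops and multiplicities gives independent edges with probabilities $1-e^{-p_{uv}}$. Conditioning on the absence of loops and repeated edges gives probabilities $p_{uv}/(1+p_{uv})$. Both laws are within squared Hellinger distance $O(\sum p_{uv}^3)=O(1/n)$ of (1).

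The first description transfers upper bounds on accuracy to (1). It also shows that the two mutual informations differ by $o(n)$, since loops and multiplicities have entropy $O(\log n)$ and orientations carry no information.

In the second description, the conditioning event has probability bounded below uniformly in $z$. An algorithm that fails with probability $\varepsilon$ on the multigraph therefore fails with probability at most $C\varepsilon+o(1)$ on a randomly oriented sample from (1).

All proofs below use the multigraph. Random thinning splits it into conditionally independent *batches* whose average degrees sum to $c$. We use the Poisson Poincaré inequality: the variance of a functional is at most the expected squared effect of adding one point, integrated against the intensity.

**Channels.** Write $\mu\preceq\nu$ if $\mu$ is a degraded version of $\nu$. By Blackwell's theorem this is the convex order. It is equivalent to $\beta_\mu\le\beta_\nu$ on $[0,1]$, where

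$$\beta_\mu(y)=\int|x-y|\,\mu(dx)=\int\max(|x|,y)\,\mu(dx).$$

The operations $\star$, $q$, $\mu\mapsto\mu^\eta$ and $\mu\mapsto\mathsf H(c\mu^\theta)$ are monotone and continuous. Monotone sequences in $\mathcal M$ converge. Also $\mathsf H(\rho+\rho')=\mathsf H(\rho)\star\mathsf H(\rho')$.

**Lemma 2 (Evans et al., 2000).** *For $\eta\in[0,1]$,*

$$q(\mu\star\nu)\le q(\mu)+q(\nu),\qquad(\mu\star\nu)^\eta\preceq\mu^\eta\star\nu^\eta.$$

*Proof.* By taking mixtures, we may assume that $\mu$ and $\nu$ are uniform on $\{\pm x_1\}$ and $\{\pm x_2\}$, with $1>x_1\ge x_2\ge0$. The case $x_1=1$ follows by continuity. Then

$$q(\mu\star\nu)=\frac{x_1^2+x_2^2-2x_1^2x_2^2}{1-x_1^2x_2^2}\le x_1^2+x_2^2.$$

Both channels in the second claim output two signs whose correlations with the input are $\eta x_1$ and $\eta x_2$. The correlation $\kappa$ between the two signs is $x_1x_2$ on the left and $\eta^2x_1x_2$ on the right. In both cases

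$$\beta(y)=\max\Big\{\eta x_1,\ \frac{\eta(x_1+x_2)+y(1-\kappa)}2,\ y\Big\},$$

which decreases in $\kappa$. ∎

The channel $\mathsf H(c\mu^\theta)$ is a Poisson mixture of $\star$-powers of $\mu^\theta$, and $\mathsf N(\gamma)$ is a limit of $\star$-powers. Lemma 2 therefore gives

$$q(\mathsf H(c\mu^\theta))\le c\theta^2q(\mu),\qquad q(\mathsf N(\gamma))\le\gamma,\tag{4}$$

$$\mathsf H(c\mu^\theta)^\eta\preceq\mathsf H(c\mu^{\eta\theta}),\qquad\mathsf N(\gamma)^\eta\preceq\mathsf N(\eta^2\gamma).\tag{5}$$

## Appendix B. Proof of Lemma 1

All constructions are conditional on $(z,Y)$, and we may assume that every class is nonempty. The *partner label* of a half-edge $e$ is the label of the node carrying $\bar e$.

**The ideal system.** Independently for each node $u$ and label $\ell$, create $\mathrm{Poi}(B_{z_u\ell}\pi_\ell)$ ideal half-edges at $u$ with partner label $\ell$. Give each one a uniform fold.

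In both the real and the ideal system, class $a$ carries $n\pi_aB_{a\ell}\pi_\ell+o_P(n)$ half-edges with partner label $\ell$. Given these numbers, their nodes and folds are independent and uniform. We can thus identify all but $o_P(n)$ of the real and ideal half-edges. Given all this information, the real pairing is uniform among those that respect partner labels.

Ideal half-edges are not paired. Instead, we will construct laws $R_t(\ell,\cdot)$ on message histories of length $t$, consistent in $t$ and depending only on $(z,Y)$. Each ideal half-edge with partner label $\ell$ independently receives a history with law $R_t(\ell,\cdot)$. Ideal outgoing messages are computed by steps 1 and 2 of Algorithm 1.

The *type* of a real half-edge at time $t$ is $(a,\ell,o,h)$. This lists its own label, its partner label, and its outgoing and incoming histories up to time $t$. The *mirror type* is $(\ell,a,h,o)$. We prove the following by induction on $t$.

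- **(I)** Real and ideal incoming histories agree on all but $o_P(n)$ half-edges.
- **(II)** The law of the last message under $R_t(\ell,\cdot)$ converges in probability to $P_t(\ell,\cdot)$.
- **(III)** Given everything generated so far, the real pairing is uniform among those that match each type to its mirror.

These hold at $t=0$. Assume that they hold up to time $t$.

**Step 1: the inputs.** The ideal input for fold $j$ consists of independent Poisson counts. By (II), their means are $\Lambda_t(z_i,x)+o_P(1)$. Hence this input can be coupled with exact $\Lambda_t$-hints so that the two differ at $o_P(n)$ nodes. By (I), the same holds for the real input $\xi^{t,j}$. This is the assertion of the lemma at time $t$.

By stability, the real and ideal outputs differ at $o_P(n)$ nodes. The sum of squared degrees is $O_P(n)$, so these nodes carry $o_P(n)$ half-edges.

**Step 2: the law of the histories.** Among nodes with label $a$, take the empirical law of the first $t+1$ ideal outputs for fold $j$. Average over $j$ and call the result $\hat R(a,\cdot)$. Set $R_{t+1}=\mathbb E[\hat R\mid z,Y]$. Its marginal on the first $t$ messages is $R_t$, which was defined in the same way. The accuracy of $L_t$ gives (II) at time $t+1$.

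We claim that $\hat R-R_{t+1}\to0$ in probability. Each entry of $\hat R$ is a function of $n$ independent variables, namely the ideal data at each node. By the bounded differences inequality, changing $O_P(\sqrt n)$ of these variables suffices to enter any given set of conditional probability at least $1/2$. By Step 1 and stability, such a change moves $\hat R$ by $o_P(1)$. Apply this to the two sets on which the entry is at most, or at least, its conditional median. The claim follows.

**Step 3: independence of the two directions.** The ideal outputs for fold $j$, in all rounds, are functions of $Y$ and the ideal data outside fold $j$. They are therefore independent of the ideal half-edges in fold $j$ and their incoming histories.

Apply the law of large numbers in each fold and sum over folds. By Steps 1 and 2, the number of real half-edges of type $(a,\ell,o,h)$ whose next outgoing message is $x$ equals

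$$n\,\pi_aB_{a\ell}\pi_\ell\;R_{t+1}(a,(o,x))\,R_t(\ell,h)+o_P(n).$$

Now use this formula for the mirror type. Whenever that type has at least $\varepsilon n$ members, for a fixed $\varepsilon>0$, the fraction about to send $x$ is

$$\frac{R_{t+1}(\ell,(h,x))}{R_t(\ell,h)}+o_P(1).\tag{6}$$

The main term does not depend on $a$ or $o$. It is exactly the conditional law of the next message in the ideal system.

**Step 4: the exchange.** Refine each type by the next outgoing message, which is already determined. Then reveal $\mathrm{in}_{t+1}$.

By (III) and Chebyshev's inequality for a uniform matching, the proportions of messages received in each refined type of size at least $\varepsilon n$ are given by (6). Also by (III), the law of the received messages is invariant under permutations within refined types. Given the counts, the messages are thus arranged uniformly within each refined type, independently across types.

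Independent draws from the main term of (6) have the same invariance, and their counts differ from the real ones by $o_P(n)$. The two arrays can therefore be coupled to differ in $o_P(n)$ places. There are finitely many types, so the small ones contribute $o_P(n)$ when $\varepsilon\to0$ slowly.

Use these independent draws as the next ideal messages. On the $o_P(n)$ ideal half-edges that are unidentified or have a different history, draw afresh from the required law. This proves (I) at time $t+1$.

The coupling uses the pairing only through $\mathrm{in}_{t+1}$. Conditioning on $\mathrm{in}_{t+1}$ restricts a uniform pairing to those that match the longer histories to their mirrors. This proves (III). ∎

## Appendix C. Proof of Theorem 2

### C.1 The free energy

Put $\varphi(y)=(1+y)\log(1+y)-y$, so that $\varphi''\ge\frac12$ on $(-1,1)$. Define

$$Q(\mu,\nu)=\iint\varphi(\theta xy)\,\mu(dx)\,\nu(dy).$$

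For symmetric signed measures,

$$Q(\mu,\nu)=\sum_{j\ge1}\frac{\theta^{2j}}{2j(2j-1)}M_{2j}(\mu)M_{2j}(\nu).$$

Thus $Q(\mu,\mu)\ge0$ for such $\mu$, with equality only if $\mu$ is supported at $0$.

In the experiment $(s,\rho)$, let $m$, $\Gamma$ and $\Sigma=\Gamma-mm^T$ be the posterior mean, second moment matrix and covariance of $z$. Let $\hat\nu$ be the empirical law of the $m_i$, and let $\nu=\mathbb E\hat\nu$. If $\rho$ is symmetric, then $\nu\in\mathcal M$. Set

$$F_n(s,\rho)=\tfrac1n\mathbb E\log Z,\qquad X(x)=\tfrac1n\sum_i\varphi(xm_i).$$

Add $\tau\rho'$-hints continuously in $\tau$. Given the past, a hint $(u,x)$ arrives at rate $(1+xm_u)\rho'(dx)$ and multiplies $Z$ by $1+xm_u$. Between arrivals, $\log Z$ has drift $-\sum_um_u\int x\,\rho'(dx)$. Hence

$$\tfrac1n\log Z_\tau-\int_0^\tau\!\!\int X_{\tau'}(x)\,\rho'(dx)\,d\tau'\quad\text{is a martingale.}\tag{7}$$

The same computation applies to edges. With $u,v$ independent uniform nodes,

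$$\partial_{\rho'}F_n=\iint\varphi(xy)\,\rho'(dx)\,\nu(dy),\qquad\partial_sF_n=\tfrac12\,\mathbb E\varphi(\theta\Gamma_{uv}).\tag{8}$$

Posterior means are martingales, so these derivatives increase when observations are added. In particular, $F_n$ is convex along nonnegative directions.

By linearity, (8) holds along any segment of parameters. It shows that the $F_n$ are uniformly Lipschitz in $s$, and in $\rho$ for the bounded-Lipschitz norm. So, uniformly on bounded sets of symmetric $\rho$,

$$F_n(0,\rho)\to\Psi(\rho):=\int\varphi\,d\rho-\mathcal I(\rho).$$

This equicontinuity also shows that Assumption 1(b) always holds along a subsequence.

For symmetric $\rho$, define

$$F(c,\rho)=\max_{\mu\in\mathcal M}\Big\{\Psi(\rho+c\mu^\theta)-\frac c2Q(\mu,\mu)\Big\}.\tag{9}$$

When $\rho=0$, the expression in braces equals $\frac c2Q(\mathsf{Id},\mathsf{Id})-\mathcal P_c(\mu)$. Since the labels are asymptotically balanced,

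$$\tfrac1nI(z;A\mid Y)=\tfrac c2Q(\mathsf{Id},\mathsf{Id})-F_n(c,0)+o(1).$$

Part (i) therefore follows once we show that $F_n\to F$.

### C.2 A concentration lemma

The next lemma is related to the perturbation arguments of Montanari (2008) and Barbier and Panchenko (2022). Write $\rho_x=\delta_x+\delta_{-x}$.

**Lemma 3.** *Let $(s_n,\rho_n)$ be bounded, with $\rho_n$ symmetric, and set*

$$\Delta_n(x,h)=\partial_{\rho_x}F_n(s_n,\rho_n+h\rho_x)-\partial_{\rho_x}F_n(s_n,\rho_n).$$

*Suppose that $\lim_{h\downarrow0}\limsup_n\Delta_n(x,h)=0$ for a dense set of $x\in J$. Then, in the experiments $(s_n,\rho_n)$,*

$$\mathbb E\sup_{x\in J}|X(x)-\mathbb EX(x)|\to0,\qquad\mathbb E\|\Sigma\|_F=o(n),\qquad\partial_sF_n=\tfrac12Q(\nu,\nu)+o(1).$$

*Proof.* Fix $x$ in the dense set, and add $\tau\delta_x$-hints for $0\le\tau\le h$. The process $X_\tau(x)$ is a submartingale, so (7) gives

$$hX_0(x)\le\tfrac1n\mathbb E[\log Z_h-\log Z_0\mid\text{data at time }0].$$

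By Assumption 1(a), the right side is within $o(1)$ in $L^1$ of its mean $\int_0^h\mathbb EX_\tau(x)\,d\tau$. By monotonicity, this mean is at most $h(\mathbb EX_0(x)+\Delta_n(x,h))$. Thus

$$\mathbb E|X_0(x)-\mathbb EX_0(x)|=2\,\mathbb E\big(X_0(x)-\mathbb EX_0(x)\big)_+\le2\Delta_n(x,h)+o(1).$$

Let $n\to\infty$ and then $h\to0$. Since $X$ is uniformly Lipschitz in $x$, the first claim follows.

Next fix $x\ne0$ in the dense set and add $\tau\rho_x$-hints. A hint $(u,\pm x)$ changes $m_i$ by $\pm x\Sigma_{iu}/(1\pm xm_u)$. Therefore

$$\frac d{d\tau}\mathbb E\|m_\tau\|^2\ge2x^2\,\mathbb E\|\Sigma_\tau\|_F^2,$$

and some $\tau\le h$ has $\mathbb E\|\Sigma_\tau\|_F^2\le n/(2x^2h)$. Strong convexity of $\varphi$ gives $\mathbb E\|m_\tau-m_0\|^2\le2n\Delta_n(x,h)/x^2$. By the law of total covariance,

$$\mathbb E\|\Sigma_0\|_F\le\mathbb E\|\Sigma_\tau\|_F+\mathbb E\|m_\tau-m_0\|^2.$$

This proves the second claim.

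The second claim and (8) give $2\partial_sF_n=\mathbb EQ(\hat\nu,\hat\nu)+o(1)$. By the first claim, $\mathbb EQ(\hat\nu,\hat\nu)=\mathbb EQ(\nu,\hat\nu)+o(1)=Q(\nu,\nu)+o(1)$. ∎

### C.3 Proof of part (i)

We replace edges by hints gradually, optimizing over the hints at each stage. The use of optimality to obtain concentration follows an idea of Mourrat (2021).

Let $\mathcal M_2$ be the compact set of symmetric measures on $[-1,1]$ of mass at most $2$. Fix a symmetric $\rho$. For $0\le s\le c$, let

$$U_n(s)=\max_{\mu\in\mathcal M_2}\Big\{F_n\big(s,\rho+(c-s)\mu^\theta\big)-\frac{c-s}2Q(\mu,\mu)\Big\}.$$

Fix $s<c$. Take a maximizer $\mu$, and let $\nu$ be the law of the posterior mean in the corresponding experiment. By (8), the derivative of the objective in the direction $\nu-\mu$ is

$$(c-s)\,Q(\nu-\mu,\nu-\mu).$$

This must be nonpositive, so $\mu=\nu$ away from $0$. Mass at $0$ has no effect, so we may take $\mu=\nu\in\mathcal M$. In particular, every maximizer is a fixed point.

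For $x=\theta y\in J$ and $h\le(c-s)/4$, the measure $\mu+\frac{2h}{c-s}(\delta_y+\delta_{-y})$ is feasible. Comparing it with $\mu$ shows that adding $2h\rho_x$-hints increases $F_n$ by at most

$$2h\,Q(\mu,\delta_y+\delta_{-y})+\frac{Ch^2}{c-s}=2h\,\partial_{\rho_x}F_n+\frac{Ch^2}{c-s}.$$

By convexity, the increase is at least $2h\,\partial_{\rho_x}F_n+h\Delta_n(x,h)$. Hence $\Delta_n(x,h)\le Ch/(c-s)$, and Lemma 3 applies.

The functions $U_n$ are uniformly Lipschitz. At a point of differentiability, $U_n'$ equals the $s$-derivative of the objective at any maximizer. So for almost every $s$,

$$U_n'(s)=\partial_sF_n-Q(\nu,\mu)+\tfrac12Q(\mu,\mu)=\partial_sF_n-\tfrac12Q(\nu,\nu)\to0.$$

Bounded convergence gives $F_n(c,\rho)=U_n(c)=U_n(0)+o(1)\to F(c,\rho)$. The argument also shows that the maximum in (9) is unchanged if $\mathcal M$ is replaced by $\mathcal M_2$. ∎

### C.4 Proof of part (iii)

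Choose a dense sequence $(x_j)$ in $J$ and put $\lambda=\sum_j2^{-j}\rho_{x_j}$.

**Lemma 4.** *Suppose that (9) has a unique maximizer $\mu_*$ at $(c,\rho)$. Then there are $\tau_n\downarrow0$ such that, in the experiments $(c,\rho+\tau_n\lambda)$,*

$$\hat\nu\to\mu_*\ \text{in probability},\qquad\mathbb E\|\Sigma\|_F=o(n),\qquad\mathbb E\|\Gamma^0-mm^T\|_F=o(n).$$

*Here $\Gamma^0$ is the posterior second moment matrix in the experiment $(c,\rho)$.*

*Proof.* Regard $U_n(0)$ as a function of $(c,\rho)$. Its maximizers $\mu$ are fixed points. At almost every point of a segment with direction $(s',\rho')$, its derivative is therefore

$$D_\mu(s',\rho')=\frac{s'}2Q(\mu,\mu)+\iint\varphi(xy)\,\rho'(dx)\,\mu(dy).$$

By compactness and uniqueness, these maximizers tend to $\mu_*$ as $n\to\infty$ and the parameters tend to $(c,\rho)$. Hence difference quotients of $F$ in a fixed direction, over segments shrinking to $(c,\rho)$, converge to $D_{\mu_*}$.

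At $(c,\rho+\tau\lambda)$ with $\tau>0$, we can move both forward and backward in $s$ and in each direction $\rho_{x_j}$. By convexity, the derivatives of $F_n$ lie between the corresponding difference quotients. A diagonal argument gives $\tau_n\downarrow0$ along which all these derivatives converge to $D_{\mu_*}$. Similarly, $\partial_sF_n(c,\rho)\to\frac12Q(\mu_*,\mu_*)$.

The derivative $\partial_{\rho_{x_j}}F_n(c,\rho+\tau_n\lambda+h\rho_{x_j})$ is at most the forward difference quotient with step $h$. That quotient has the same limit $D_{\mu_*}(0,\rho_{x_j})$ as $n\to\infty$ and then $h\to0$. So Lemma 3 applies. It gives $\mathbb E\|\Sigma\|_F=o(n)$, and, using the symmetry of $\nu$,

$$X(x)\to\int\varphi(xy)\,\mu_*(dy)\quad\text{uniformly on $J$, in probability.}$$

The function $x\mapsto\int\varphi(xy)\,\mu(dy)$ determines all moments of order at least two of a probability measure $\mu$ on $[-1,1]$, and so determines $\mu$. By compactness, $\hat\nu\to\mu_*$.

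Finally, $\mathbb E\varphi(\theta\Gamma_{uv})$ and $\mathbb E\varphi(\theta\Gamma^0_{uv})$ have the same limit, and $\Gamma^0$ is a conditional expectation of $\Gamma$. Strong convexity gives $\mathbb E\|\Gamma-\Gamma^0\|_F^2=o(n^2)$, which proves the last claim. ∎

Apply Lemma 4 with $\rho=0$. Every estimator satisfies

$$\mathbb E\big(\hat z^T(z-m)\big)^2\le n\,\mathbb E\|\Sigma\|_F=o(n^2).$$

Thus

$$\mathrm{ov}(\hat z)=\frac{|\hat z^Tm|}n+o_P(1)\le\frac{\|m\|_1}n+o_P(1)=\int|x|\,\mu_*(dx)+o_P(1).$$

To attain this, let $\hat m\hat m^T$ be a best rank-one approximation of $\Gamma^0$, which is a function of $(A,Y)$. Then

$$\min_\pm\|\hat m\mp m\|^2\le\sqrt2\,\|\hat m\hat m^T-mm^T\|_F=o_P(n).$$

So $\hat z=\mathrm{sign}(\hat m)$ has $|\hat z^Tm|=\|m\|_1-o_P(n)$. ∎

### C.5 Proof of part (ii)

The convex function $f=F(\cdot,0)$ is differentiable outside a countable set. Fix a point $c$ of differentiability and any maximizer $\mu\in\mathcal M$ at $(c,0)$.

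For $c'$ near $c$, the measure $(c/c')\mu$ lies in $\mathcal M_2$. Hence

$$f(c')\ge\Psi(c\mu^\theta)-\frac{c^2}{2c'}Q(\mu,\mu),$$

with equality at $c'=c$. It follows that $f'(c)=\frac12Q(\mu,\mu)$.

For $0<\varepsilon<c$, the measure $\mu$ is the unique maximizer at $(c-\varepsilon,\varepsilon\mu^\theta)$. To see this, take $\mu'\in\mathcal M$ and let $c\bar\mu=\varepsilon\mu+(c-\varepsilon)\mu'$. Then

$$\Psi(c\bar\mu^\theta)\le f(c)+\tfrac c2Q(\bar\mu,\bar\mu)\le f(c)+\tfrac\varepsilon2Q(\mu,\mu)+\tfrac{c-\varepsilon}2Q(\mu',\mu'),$$

with equality throughout exactly when $\mu'=\mu$.

By Lemma 4, the matrix $\Gamma'$ of the experiment $(c-\varepsilon,\varepsilon\mu^\theta)$ satisfies

$$\mathbb E(\Gamma'_{uv})^{2j}\to M_{2j}(\mu)^2,\qquad\mathbb E\varphi(\theta\Gamma'_{uv})\to2f'(c).$$

Let $\Gamma''$ be the matrix of the smaller experiment $(c-\varepsilon,0)$. By convexity, $\liminf_n\mathbb E\varphi(\theta\Gamma''_{uv})$ is at least twice the left derivative of $f$ at $c-\varepsilon$. This tends to $2f'(c)$ as $\varepsilon\to0$. Strong convexity now gives $\lim_{\varepsilon\to0}\limsup_n\mathbb E(\Gamma'_{uv}-\Gamma''_{uv})^2=0$, and hence

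$$M_{2j}(\mu)^2=\lim_{\varepsilon\to0}\limsup_n\mathbb E(\Gamma''_{uv})^{2j}.$$

The right side does not depend on the choice of $\mu$, so $\mu$ is unique. ∎

## Appendix D. Proof of Proposition 1

One additional edge or hint changes $\log Z$ by at most $-\log(1-|\theta|)$. Hence $\mathrm{Var}(\log Z\mid z,Y)=O(n)$. It remains to bound the variance of $\Phi(z,Y)$, the expectation of $\log Z$ over edges and hints generated from $z$. Flipping one label with $Y$ fixed changes the intensities by $O(1)$ in total, and so changes $\Phi$ by $O(1)$.

*Case 1.* Integrating out $w$ gives

$$P(\sigma\mid Y)\propto\exp\Big(\frac{b\,\|Y^T\sigma\|^2}{2(p+bn)}\Big).$$

So the gradient of $\Phi$ in each row of $Y$ has norm at most $2\|Y\|/\sqrt n$. Given $z$, the matrix $Y$ is Gaussian with covariance of bounded norm. The Gaussian Poincaré inequality gives $\mathrm{Var}(\Phi\mid z)=O(\mathbb E\|Y\|^2)=O(n)$. Flipping $z_i$ moves $Y_i$ by $2\sqrt b\|w\|$, so $\mathbb E[\Phi\mid z]$ has bounded differences and variance $O(n)$. Assumption 1(b) follows by integrating (8) along $\tau\rho$ and using Lemma 6 below.

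*Case 2.* Here $Z$ is an average over weight vectors $w'$, with $\sigma_i=\mathrm{sign}(Y_i^Tw')$. Replacing $Y_i$ affects only $\sigma_i$ and $z_i$, and so changes $\Phi$ by $O(1)$. Thus $\mathrm{Var}(\Phi\mid w)=O(n)$. The mean $\mathbb E[\Phi\mid w]$ is constant, by invariance under rotations and scaling in the Gaussian case and under sign changes in the Rademacher case.

For part (b), Barbier et al. (2019, Theorem 1) prove that the normalized mutual information converges in a generalized linear model with Gaussian design, these priors, and a finite-valued noisy function of the sign as output. General hints reduce to this case by discretizing $\rho$ and truncating the counts.

*Case 3.* For a large constant $C$, both functions $C\sum_iz_i\pm\Phi$ are increasing. By the FKG inequality their covariance is nonnegative, as in Newman (1980). Therefore $\mathrm{Var}\,\Phi\le C^2\,\mathrm{Var}(\sum_iz_i)=o(n^2)$. ∎

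## Appendix E. Analysis for Gaussian covariates

### E.1 Uniqueness of the fixed point

The scaling argument below adapts the method of Yu and Polyanskiy (2022) to side information whose strength depends on the fixed point.

**Lemma 5.** *Let $c\ge0$, $\chi\in\mathcal M$ and $\mathcal R(\mu)=\chi\star\mathcal R_c(\mu)$. If $\nu\preceq\mathcal R(\nu)$, $\mu\succeq\mathcal R(\mu)$ and $\mu\ne\delta_0$, then $\nu\preceq\mu$.*

*Proof.* We may assume $\nu\ne\delta_0$. Let $\eta\le1$ be maximal with $\nu^\eta\preceq\mu$. Keeping only the sign of the output of $\mu$ shows that $\eta\ge\int|x|\,\mu(dx)>0$.

Suppose that $\eta<1$. Then $\gamma:=g(\eta^2q(\nu))-\eta^2g(q(\nu))$ is positive. By monotonicity, Lemma 2 and (5),

$$\mu\succeq\mathcal R(\nu^\eta)\succeq\mathcal R(\nu)^\eta\star\mathsf N(\gamma)\succeq\nu^\eta\star\mathsf N(\gamma).$$

A Gaussian observation spreads each posterior mean in $[-\eta,\eta]$ over all of $(-1,1)$. By the strict form of Jensen's inequality, $\beta_\mu>\beta_{\nu^\eta}$ on $[0,1)$. The gap is bounded below on $[0,(1+\eta)/2]$.

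So for $\eta'$ slightly larger than $\eta$, we have $\beta_{\nu^{\eta'}}\le\beta_\mu$ on that interval. Beyond it, $\beta_{\nu^{\eta'}}(y)=y\le\beta_\mu(y)$. This contradicts the maximality of $\eta$. ∎

Take $c=0$ in Lemma 5. For each $\chi\ne\delta_0$, the equation

$$\nu=\chi\star\mathsf N\big(g(q(\nu))\big)\tag{10}$$

then has a unique solution $S(\chi)$, obtained by increasing iteration from $\chi$. By uniqueness and compactness, it is continuous in $(\chi,b)$. It is also monotone in both.

### E.2 The noisy-label problem

We use the state evolution theorem for approximate message passing (Bayati and Montanari, 2011; Javanmard and Montanari, 2013). Celentano, Montanari and Wu (2020) give the rank-one case with side information. The form we need is as follows.

Suppose each label is observed independently through a channel $\chi\ne\delta_0$, with output $\tanh h_i$, where $h_i$ has all moments. Put

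$$\nu_0=\chi,\qquad q_j=q(\nu_j),\qquad\nu_{j+1}=\chi\star\mathsf N(g(q_j)),\qquad\omega_j=\frac{\sqrt b}{p+bnq_j}.$$

Starting from $m^0=\tanh h$ and $v^{-1}=0$, iterate

$$v^j=\omega_j\big(Y^Tm^j-n\sqrt b\,(1-q_j)v^{j-1}\big),\qquad m^{j+1}=\tanh\big(h+\sqrt b\,(Yv^j-p\,\omega_jm^j)\big).\tag{11}$$

For fixed $j$, the empirical law of $(z_i,m_i^j)$ converges in probability to $\frac12(1+ax)\nu_j(dx)$. Both $\|v^j\|^2$ and $w^Tv^j$ converge to $g(q_j)/b$.

For symmetric $\rho$-hints, we take $\chi=\mathsf H(\rho)$ and $h_i=\sum_{x\in\xi_i}\operatorname{artanh}x$.

**Lemma 6.** *Let $\rho$ be symmetric and not concentrated at $0$. In the experiment $(0,\rho)$, the law $\nu$ of the posterior mean converges to $S(\mathsf H(\rho))$. If $\rho$ has finite support, polynomial-time learners convert $\rho$-hints into finitely supported channels in $\mathcal M$ arbitrarily close to $S(\mathsf H(\rho))$.*

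*Proof.* We begin with the learners. On the event $\|Y\|\le C\sqrt n$, changing $h$ at $\varepsilon n$ nodes changes $m^j$ by at most $C_j\sqrt{\varepsilon n}$ in Euclidean norm. This follows from (11), since $\tanh$ is bounded and Lipschitz.

Take $j$ large. Partition $[-1,1]$ symmetrically into short intervals, and report the $\nu_j$-mean of the interval containing $m_i^j$. The resulting channel lies in $\mathcal M$ and is close to $S(\mathsf H(\rho))$. The learner is stable because $\nu_j$ has no atoms.

For the first claim we use the integration argument of Deshpande, Abbe and Montanari (2017). Add an observation $\sqrt t\,z+G$, with $G$ standard Gaussian, and set

$$\mathcal J_n(b,t)=\tfrac1nI(z,w;\,Y,\sqrt t\,z+G\mid\xi).$$

Let $q=q(S(\mathsf H(\rho)\star\mathsf N(t)))$ and $u=\alpha bq/(1+\alpha bq)$. Use $m^j$ and $m^j(v^j)^T$ as estimators of $z$ and $zw^T$, with $v^j$ truncated to norm at most $2$. The I-MMSE identity (Guo, Shamai and Verdú, 2005) then gives, on letting $j\to\infty$,

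$$\limsup_n\partial_t\mathcal J_n\le\frac{1-q}2,\qquad\limsup_n\partial_b\mathcal J_n\le\frac{1-qu}2.\tag{12}$$

Write $i(\gamma)=I(z_1;\sqrt\gamma z_1+G_1\mid\xi_1)$, and define

$$\mathcal J(b,t)=i(t+bu)+\frac1{2\alpha}\log(1+\alpha bq)+\frac b2(1-q)(1-u).$$

By (10), the partial derivatives of this expression in $q$ and $u$ vanish. Both $q$ and $u$ are continuous and monotone in $b$ and $t$. The chain rule for continuous paths of bounded variation therefore gives $\partial_t\mathcal J=(1-q)/2$ and $\partial_b\mathcal J=(1-qu)/2$.

At $(0,0)$, both $\mathcal J_n$ and $\mathcal J$ vanish. At $t=\infty$ the labels are revealed, so

$$\mathcal J_n(b,\infty)=i(\infty)+\frac p{2n}\log(1+bn/p)\to\mathcal J(b,\infty).$$

Integrating (12) from $(0,0)$ to $(b,t)$ gives $\limsup\mathcal J_n\le\mathcal J$. Integrating from $(b,t)$ to $(b,\infty)$ gives $\liminf\mathcal J_n\ge\mathcal J$. The second integral is dominated by the error in the scalar Gaussian channel, which is integrable. Thus $\mathcal J_n\to\mathcal J$.

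Concavity in $t$ now gives $\liminf_n\partial_t\mathcal J_n(b,0)\ge\partial_t\mathcal J(b,0)$. So $m^j$ attains the minimum mean squared error as $n\to\infty$ and then $j\to\infty$. By orthogonality, it approximates the posterior mean in normalized $L^2$. ∎

### E.3 Proof of Theorem 3

**Parts (i) and (iii).** By Lemma 5, the only fixed points of $\mathcal R_c$ are $\delta_0$ and $\mu_c$.

Let $\mu\ne\delta_0$ maximize (9) at $(c,0)$, and put $\nu=S(\mathsf H(c\mu^\theta))$. By (8), Lemma 6 and the continuity of $S$, the derivative of the objective toward $\nu$ is $cQ(\nu-\mu,\nu-\mu)$. Hence $\mu=\nu$, which by (10) says that $\mu=\mathcal R_c(\mu)$. So every maximizer is $\delta_0$ or $\mu_c$.

By (4), a fixed point with $q=q(\mu)>0$ satisfies

$$q\le c\theta^2q+g(q)<(c\theta^2+\alpha b^2)\,q.$$

Thus $\mu_c=\delta_0$ when $c\theta^2+\alpha b^2\le1$.

Now let $c\theta^2+\alpha b^2>1$, and suppose that $\delta_0$ is a maximizer. Then $F(s,0)=0$ for all $s\le c$. By convexity and (8), $\mathbb E\|\Gamma\|_F^2=o(n^2)$ at every degree $s<c$. Every data-dependent unit vector $x$ then has $\mathbb E(x^Tz)^2=o(n)$. For $s$ close to $c$, this contradicts Lemmas 7 and 8 below.

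So $\mu_c$ is always the unique maximizer, and it is nontrivial above the threshold. Theorem 2 gives (i).

**Part (ii).** We may assume that the parameters are above the threshold. As $c'\uparrow c$, the channels $\mu_{c'}$ increase to a nontrivial fixed point of $\mathcal R_c$, which must be $\mu_c$. Choose $c_1<c$ and $k$ so that $c_2=(1-1/k)c_1$ is above the threshold and

$$\int|x|\,\mu_{c_2}(dx)>\int|x|\,\mu_c(dx)-\varepsilon/2.$$

Split the edges into a main graph of degree $c_1$ and a reserve.

Suppose first that we also have exact $\rho_0$-hints $\xi^0$, conditionally independent of the main graph, where $\rho_0$ is symmetric, finitely supported and not concentrated at $0$. Consider the sequence

$$\mu^{(0)}=\delta_0,\qquad\mu^{(t+1)}=S\big(\mathsf H(\rho_0+c_2(\mu^{(t)})^\theta)\big).$$

It increases to a limit $\mu$ with $\mu=\mathsf H(\rho_0)\star\mathcal R_{c_2}(\mu)$. In particular $\mu\ne\delta_0$ and $\mu\succeq\mathcal R_{c_2}(\mu)$. Lemma 5 gives $\mu\succeq\mu_{c_2}$.

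By Lemma 6 and continuity, polynomial-time learners follow any finite part of this sequence as closely as we wish. Apply Theorem 1 with covariates $(Y,\xi^0)$ and take the sign of the output. For large $T$, this achieves the required overlap with probability tending to one. By symmetry, so does the run started from $-\xi^0$, which estimates $-z$.

It remains to remove the exact hints. With probability as close to one as we wish, Lemmas 7–9 compute hints that differ from $\xi^0$ or from $-\xi^0$ at $o_P(n)$ nodes. The learners of Lemma 6 are stable in all their hints, including $\xi^0$. By Lemma 1 and induction over rounds, the resulting run differs from one of the two runs above at $o_P(n)$ nodes. ∎

## Appendix F. From a kernel to initial hints

We need an initialization whose success probability is close to one, so we give a direct construction. Aubin et al. (2019) use a related multiplication by the prior covariance in a dense model. Write $D_z=\mathrm{diag}(z)$ and $\mathrm{tr}_n=\frac1n\mathrm{trace}$.

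**Lemma 7.** *Let $K=K(Y)$ be symmetric, with $\|K\|\le C$ with probability tending to one. Suppose that, in probability,*

$$z^TKz/n\to a_0>0,\qquad\mathrm{tr}_nK^2\to\kappa_0>0,\qquad\mathrm{tr}_n(D_zK^2)\to0,$$

*and that $c\theta^2a_0^2>\kappa_0$. For every $\varepsilon>0$, there are $\eta>0$ and a polynomial-time algorithm that returns a unit vector $x$ with $|x^Tz|\ge\eta\sqrt n$, with probability at least $1-\varepsilon-o(1)$.*

*Proof.* Centering the rows and columns of $K$ preserves the hypotheses, so assume $K\mathbf 1=0$. A batch of degree $h$ has adjacency matrix

$$A=\sum_{(u,v)}(e_ue_v^T+e_ve_u^T)=\frac hn(\mathbf 1\mathbf 1^T+\theta zz^T)+E,$$

where $E$ has mean zero given $(z,Y)$.

*Step 1: amplification.* Choose $c'<c$ and $t$ with $c't^2\kappa_0<1<c't\theta a_0$. Take $N$ batches $A_j$ of degree $h=c'/N$, and set

$$K_0=K,\qquad K_{j+1}=K_j+tK_jA_jK_j.$$

With high probability all degrees are at most $\log n$, so every $\|K_j\|$ is polylogarithmic in $n$.

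Let $M,M'$ be symmetric matrices and $y$ a vector, all independent of the batch given $(z,Y)$. Suppose that $\|M\|$, $\|M'\|$ and $\|y\|/\sqrt n$ are polylogarithmic. Then $y^TEy/n$ and $\mathrm{tr}_n(ME)$ are $o_P(1)$, and

$$\mathrm{tr}_n(MEM'E)=h\big[\mathrm{tr}_nM\;\mathrm{tr}_nM'+\theta\,\mathrm{tr}_n(D_zM)\,\mathrm{tr}_n(D_zM')\big]+o_P(1).$$

Indeed, the mean of the left side is

$$\frac h{2n^2}\sum_{u,v}(1+\theta z_uz_v)\big(M_{uu}M'_{vv}+M_{vv}M'_{uu}+2M_{uv}M'_{uv}\big),$$

and the Poisson Poincaré inequality bounds all three variances by $\mathrm{polylog}(n)/n$.

With $y=K_jz$, we have

$$K_{j+1}=K_j+\frac{th\theta}nyy^T+tK_jEK_j.$$

The rank-one term does not affect normalized traces. By induction, $\mathrm{tr}_n(D_zK_j^2)\to0$, $z^TK_jz/n\to a_j$ and $\mathrm{tr}_nK_j^2\to\kappa_j$, where

$$a_{j+1}=a_j(1+ht\theta a_j),\qquad\kappa_{j+1}=\kappa_j(1+ht^2\kappa_j).$$

Since $1/\kappa_{j+1}\ge1/\kappa_j-ht^2$, we have $\kappa_j\le\bar\kappa:=\kappa_0/(1-c't^2\kappa_0)$. On the other hand, $a_N\to\infty$ as $N\to\infty$. For if $a_N\le L$, summing the recursion for $1/a_j$ gives

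$$0<\frac1{a_0}-\frac{c't\theta}{1+ht\theta L},$$

which fails for small $h$.

Conditionally on the past, $\mathbb E\|K_jEy\|^2\le4h\,\mathrm{tr}_n(K_j^2)\,\|y\|^2$. So, outside events of vanishing probability, the conditional mean of $\|K_jz\|^2/(na_j^2)$ grows by a factor of at most $1+4ht^2\bar\kappa+o(1)$ per step. By Markov's inequality,

$$\|K_Nz\|^2\le C_1na_N^2$$

with probability at least $1-\varepsilon/2-o(1)$. The constant $C_1$ does not depend on $N$.

Let $\Pi$ project onto the eigenvectors of $K_N$ with eigenvalue above $a_N/2$. Then $\Pi\mathbf 1=0$, and with high probability

$$\mathrm{rank}\,\Pi\le\epsilon_0n,\qquad\epsilon_0:=5\bar\kappa/a_N^2.$$

From $z^TK_Nz\le na_N/2+\|\Pi z\|\,\|K_Nz\|$ we get $\|\Pi z\|^2\ge n/(5C_1)$. By increasing $N$, we can make $\epsilon_0$ as small as we wish while $C_1$ stays fixed.

*Step 2: rank reduction.* Suppose that $\Pi\mathbf 1=0$, $\mathrm{rank}\,\Pi\le\epsilon n$ and $\|\Pi z\|^2\ge n/(10C_1)$, with $\epsilon$ small. Let $x=\Pi z/\|\Pi z\|$ and take a fresh batch of degree $h=\epsilon^{1/16}$. Then

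$$\Pi A\Pi=\omega xx^T+\Pi E\Pi,\qquad|\omega|=h|\theta|\,\|\Pi z\|^2/n\ge2\epsilon^{1/8}.$$

Summing variances over ordered pairs gives $\mathbb E\|\Pi E\Pi\|_F^2\le4\epsilon^2n$ and $\mathbb E\|\Pi Ex\|^2\le4\epsilon$. So with probability at least $1-8\epsilon^{1/4}$,

$$\|\Pi E\Pi\|_F^2\le\epsilon^{7/4}n,\qquad\|\Pi Ex\|^2\le\epsilon^{3/4}.$$

Let $\Pi'$ project onto the eigenvectors of $\Pi A\Pi$ whose eigenvalues exceed $\epsilon^{1/8}$ in absolute value. Its range lies in that of $\Pi$. Interlacing of singular values gives $\mathrm{rank}\,\Pi'\le1+\epsilon^{3/2}n$. Since $(\Pi A\Pi-\omega I)x=\Pi Ex$, we also have $\|(I-\Pi')x\|^2\le\sqrt\epsilon$. Hence

$$\|\Pi'z\|^2\ge(1-\sqrt\epsilon)\,\|\Pi z\|^2.$$

If $\epsilon^{3/2}n<1$, then $\Pi'$ has rank one, and we return a unit vector in its range. Otherwise its rank is at most $\epsilon^{5/4}n$, and we repeat with $\epsilon^{5/4}$ in place of $\epsilon$. This takes $O(\log\log n)$ rounds.

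For small $\epsilon_0$, the batch degrees sum to less than $c-c'$, the failure probabilities sum to less than $\varepsilon/2$, and the product of the factors $1-\sqrt\epsilon$ exceeds $1/2$. So $\eta=(10C_1)^{-1/2}$ works. ∎

**Lemma 8.** *In model (2), if $c\theta^2+\alpha b^2>1$, then a fixed polynomial in $YY^T/p$ satisfies the hypotheses of Lemma 7.*

*Proof.* Let $G_0$ be the Stieltjes transform of the Marchenko–Pastur law with mean $1$ and variance $\alpha$, and let $\phi_j$ be its orthonormal polynomials. For small $u$ and $\zeta=1+\alpha+\sqrt\alpha(u+1/u)$, the standard formulas are

$$\frac1{G_0(\zeta)}=\alpha+\frac{\sqrt\alpha}u,\qquad\sum_{j\ge0}\phi_j(x)u^j=\frac1{G_0(\zeta)(\zeta-x)}.$$

Rotate $z/\sqrt n$ to the first coordinate vector. Then $Y$ becomes a standard Gaussian matrix whose first row is multiplied by $\sqrt{1+bn/p}$. By the Schur complement formula, $\frac1nz^T(\zeta I-YY^T/p)^{-1}z$ converges to $G_b(\zeta)$, where

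$$\zeta-1/G_b=(1+\alpha b)(\zeta-1/G_0).$$

This gives $G_b/G_0=1/(1-b\sqrt\alpha\,u)$. Comparing coefficients,

$$\tfrac1nz^T\phi_j(YY^T/p)\,z\to(b\sqrt\alpha)^j.$$

Take $K=\sum_{j\le N}(b\sqrt\alpha)^j\phi_j(YY^T/p)$. Then $a_0=\kappa_0=\sum_{j\le N}(\alpha b^2)^j$, which exceeds $1/(c\theta^2)$ for large $N$. The norm of $K$ is bounded with high probability.

Finally, $K^2$ differs from a polynomial in $WW^T/p$ by a matrix of bounded rank and norm. Since $W$ is independent of $z$, we get $\mathrm{tr}_n(D_zK^2)\to0$. ∎

The vector $x$ depends on the main graph. The last lemma uses the reserve edges to remove this dependence.

**Lemma 9.** *Let $x$ be a unit vector computed from $Y$ and the main graph, and fix $\eta\in(0,1)$. There is a symmetric two-point measure $\rho_0$, not concentrated at $0$, with the following property. From a reserve batch of positive degree, one can compute hints that, on the event $|x^Tz|\ge\eta\sqrt n$, differ at $o_P(n)$ nodes from $\xi^0$ or from $-\xi^0$. Here $\xi^0$ are exact $\rho_0$-hints, independent of the main graph given $(z,Y)$.*

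*Proof.* Put $R=2/\eta$ and clip the entries of $\sqrt n\,x/R$ to $[-1,1]$. Since $\sum_i(\sqrt n|x_i|-R)_+\le n/R$, the clipped vector has inner product at least $\eta^2n/4$ with $z$ in absolute value. Subtract its mean and halve it. This gives $y\in[-1,1]^n$ with $y^T\mathbf 1=0$ and, with high probability, $|y^Tz|\ge\eta^2n/9$.

Split the reserve into two batches of equal degree $h$. In the first,

$$y^TAy/n=h\theta\,(y^Tz/n)^2+o_P(1).$$

Using this estimate, shrink $y$ so that $y^Tz/n=\varsigma\eta'+o_P(1)$, where $\eta'=\eta^2/10$ and $\varsigma=\pm1$ is unknown.

For each ordered pair $(u,v)$ in the second batch, give node $u$ the hint $\pm\theta\eta'$, choosing the sign with mean $y_v$. Given $(z,Y)$ and all the other edges, the counts of these hints are independent Poisson variables. The count of the value $x'=\pm\theta\eta'$ at node $u$ has mean

$$\frac h4\,(1+\varsigma z_ux')+o_P(1).$$

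Up to the $o_P(1)$ term, this is the law of $\varsigma\xi^0$ for $\rho_0=\frac h4(\delta_{\theta\eta'}+\delta_{-\theta\eta'})$. The conditional law of $\xi^0$ depends only on $z$. Coupling the Poisson counts node by node proves the lemma. ∎
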